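\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bP}{\overline\Phi}
\newcommand{\tY}{\widetilde Y}

\begin{document}

\title[The critical depth of a graph scattering transform]{The critical depth of heat semigroup scattering, with an application to the optimal detection of sparse anomalies on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what the deep layers of the graph scattering transform of Bodmann and Emilsdottir compute for a noisy signal. On any connected weighted graph, under a bound on the heat trace, layer $k$ soft-thresholds the noise at its upper $1/(2k)$ quantile. The main result is that a test based on the norms of the layers finds sparse anomalies down to the Ingster--Donoho--Jin detection boundary, below which every test fails. We also find the depth needed. For $n$ vertices it is $n^{\gamma^*+o(1)}$, where $\gamma^*$ is an explicit function of the sparsity and strength of the anomalies. With a smaller depth exponent, no stable test based on the output of the transform is better than guessing.
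\end{abstract}

\maketitle

\section{Introduction}

A scattering transform sends a signal through a cascade of filters and absolute values, and records a low-pass output at each layer. It was introduced by Mallat \cite{Ma} and has been carried over to graphs and measure spaces \cite{ZL,Ch}. Bodmann and Emilsdottir \cite{BE} build one from the heat semigroup of a Laplacian whose ground state is the expected signal. They propose to report an anomaly when some layer has an unusually large norm, and they bound the probability of a false alarm. This leaves open which anomalies such a test finds, and what the layers beyond the first contribute. We answer both questions for sparse anomalies in independent noise.

Most results on deep layers concern the decay of their energy, which justifies discarding them \cite{Wa,ZL,FG}. Getter \cite{Ge} recently proved such decay for every Euclidean Parseval filter bank whose low-pass filter does not vanish at frequency zero. Less is known about statistical optimality. For denoising with a scattering transform it is conjectured in \cite{CM}, and we know of no optimality theorem for testing.

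Closest to our description of the layers is the work of Mallat and Waldspurger \cite{MW}. They compare scattering with block averages to an expected scattering transform, whose scalar case is the recursion \eqref{eq:scalar} below. They prove that the expected coefficients of an unbounded input are not summable, and remark that the deep coefficients characterize the tail of its distribution. Section~\ref{sec:stat} gives a precise form of that remark.

Our benchmark is the sparse mixture problem. Ingster \cite{In} found its detection boundary, and Donoho and Jin \cite{DJ} attained the boundary adaptively with higher criticism, which counts the exceedances of many thresholds. Thresholded sums of squares are used for testing in \cite{Fa,ZCX}. The exponent $\gamma^*$ below is known in this theory as the lower end of the range of informative thresholds, see \cite[Section 1.3]{DJ}. Its role as a network depth is new.

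The scattering transform has no threshold parameter. Its thresholds are generated by the data, and this causes two difficulties. Anomalies raise the thresholds, which can lower a layer norm by an amount comparable to their direct contribution. Moreover, the effect to be detected can be much smaller than our error bound for replacing the network by a thresholding rule. We therefore compare two coupled runs of the network, with errors that are small relative to their difference.

Our contributions are as follows.
\begin{itemize}
\item We show that layer $k$ is asymptotically a soft thresholding which keeps a fraction $1/(2k)$ of the vertices, and we find the asymptotics of its norm (Theorem~\ref{thm:layers}). The graph enters only through the heat trace.
\item Suppose that a fraction $n^{-\beta}$ of the $n$ noise variables is shifted by $\sqrt{2r\log n}$. We prove that one test based on the layer norms is consistent for all $(\beta,r)$ above the detection boundary (Corollary~\ref{cor:opt}). It uses one reference signal, and needs no knowledge of $\beta$, $r$ or the noise law.
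\item We prove that the critical depth is $n^{\gamma^*+o(1)}$ (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:gamma}
\gamma^*=\begin{cases}2\beta-1,& r\ge 2\beta-1,\\
\big(2\sqrt r-\sqrt{2r+1-2\beta}\big)^2,& r<2\beta-1.\end{cases}
\end{equation}
The lower bound applies to every test that depends stably on the output. When the low-pass filter is a global average, it applies to every test based on the output.
\end{itemize}

Section~\ref{sec:prelim} describes the transform and the noise. Section~\ref{sec:scatter} contains deterministic estimates, Section~\ref{sec:stat} treats signals without anomalies, and Section~\ref{sec:detect} treats the detection problem.

\section{Preliminaries}\label{sec:prelim}

Let $(V,E)$ be a weakly connected directed graph with $n$ vertices, weights $w:E\to(0,\infty)$ and a potential $\phi:V\to\mathbb R$. Following \cite{BE}, let $\Delta$ be the operator on $\ell^2(V)$ with quadratic form
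$$
f\mapsto\sum_{(x,y)\in E}w(x,y)\,|e^{\phi(y)-\phi(x)}f(x)-f(y)|^2 .
$$
Its kernel is spanned by $e^\phi$. Its off-diagonal entries are nonpositive, so $e^{-t\Delta}$ has nonnegative entries. We allow $0<t\le\infty$, where $t=\infty$ gives the orthogonal projection onto the kernel.

\begin{defn}
For $f\in\ell^2(V)$, set $g_0=f$ and
$$
f_{k+1}=e^{-t\Delta/2}|g_k|,\qquad g_{k+1}=(I-e^{-t\Delta})^{1/2}|g_k| .
$$
The output of depth $K$ is the vector $\mathcal S_Kf=(f_1,\dots,f_K,\|g_K\|)$ in $\ell^2(V)^K\oplus\mathbb R$.
\end{defn}

The map $f\mapsto g_k$ is $1$-Lipschitz. Since $\|g_k\|^2=\|f_{k+1}\|^2+\|g_{k+1}\|^2$, each $\|g_k\|$ with $k\le K$ is also a $1$-Lipschitz function of $\mathcal S_Kf$.

\begin{defn}\label{def:noise}
Fix a nondecreasing function $\Psi:\mathbb R\to[0,\infty)$ that is Lipschitz on $(-\infty,0]$ and $C^1$ on $[0,\infty)$. Assume that $\log\Psi'$ is Lipschitz and bounded below on $[0,\infty)$. A \emph{regular signal} is $f(x)=e^{\phi(x)}\Psi(Z_x)$, where the $Z_x$ are independent standard normal variables.
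\end{defn}

Examples are log-normal noise, $\Psi(z)=e^{\sigma z-\sigma^2/2}$, rectified Gaussian noise, $\Psi(z)=(1+\sigma z)_+$, and exponentially distributed noise.

The graph, $w$, $\phi$ and $t$ may all depend on $n$. We assume throughout that $\max|\phi|$ stays bounded. The letters $C,c$ denote positive constants that may change between lines and depend only on this bound, on $\Psi$ and on fixed exponents. ``With high probability'' means with probability tending to one.

Let $\Phi$ be the standard normal distribution function and $\bP=1-\Phi$. The hazard rate $\Phi'(z)/\bP(z)$ is increasing and equals $z_++O(1)$. For $Y=\Psi(Z)$ with $Z$ standard normal, put
$$
p(y)=\mathbb P(Y>y),\qquad M(y)=\E(Y-y)_+,\qquad b(\Psi(z))=\Psi'(z)/z\quad(z>0).
$$

\begin{lem}\label{lem:tail}
Let $y=\Psi(z)\to\infty$ and $b=b(y)$. Locally uniformly in $s\in\mathbb R$,
$$
\Psi(z+s/z)=y+(s+o(1))b,\qquad p(y+sb)\sim e^{-s}p(y),\qquad b(y+sb)\sim b .
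$$
Moreover, $b=p(y)^{o(1)}$, $\E(Y-y)_+^l\sim l!\,b^lp(y)$ for each $l\in\mathbb N$, and $\int_0^y ds/M(s)\sim1/p(y)$.
\end{lem}
\begin{proof}
The displayed relations follow from $\Psi'(z+s/z)\sim\Psi'(z)$ and $\bP(z)\sim\Phi'(z)/z$. The estimate on $b$ follows from $c\le\Psi'(z)\le Ce^{Cz}$. For the moments, substitute $Z=z+s/z$ and use dominated convergence, with the bounds $\Psi(z+s/z)-y\le bse^{Cs/z}$ and $\Phi'(z+s/z)\le e^{-s}\Phi'(z)$ for $s\ge0$. Finally, $(1/p)'\sim1/(bp)\sim1/M$.
\end{proof}

\section{Perturbation estimates for the scattering transform}\label{sec:scatter}

We first divide by the ground state. Let $\pi=e^{2\phi}/\|e^\phi\|^2$, a probability measure on $V$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ refer to $\ell^2(V,\pi)$. Put
$$
P=e^{-\phi}e^{-t\Delta}e^{\phi},\quad Q=I-(I-P)^{1/2},\quad u_k=e^{-\phi}|g_k|,\quad\theta_k=\sum_{j<k}Qu_j .
$$
Then $\|g_k\|=\|e^\phi\|\,\|u_k\|_\pi$, and $\|e^\phi\|^2$ is comparable to $n$. The function $\theta_k$ acts as a local threshold.

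\begin{prop}\label{prop:markov}
The matrix $Q$ has nonnegative entries, $Q1=1$, and as self-adjoint operators, $0\le P/2\le Q\le P\le I$. We have
\begin{equation}\label{eq:rec}
u_{k+1}=|u_k-Qu_k|,\qquad\|u_{k+1}\|_\pi^2=\|u_k\|_\pi^2-\langle Pu_k,u_k\rangle .
\end{equation}
If $u_0(x)\ge\theta_k(x)$, then $u_j(x)=u_0(x)-\theta_j(x)$ for all $j\le k$.
\end{prop}
\begin{proof}
The matrix $P$ is stochastic and self-adjoint, with spectrum in $[0,1]$. On this interval the function $1-\sqrt{1-s}$ lies between $s/2$ and $s$. Its Taylor coefficients are nonnegative and sum to one. This gives the properties of $Q$, and \eqref{eq:rec} restates the definition of $g_{k+1}$. As $Qu_j\ge0$, the sequence $\theta_j(x)$ is nondecreasing, and the last claim follows by induction.
\end{proof}

We use the seminorm $\|v\|_Q=\langle Qv,v\rangle^{1/2}$. It dominates $\|Qv\|_\pi$ and $|\langle v,1\rangle|$, and it is monotone on nonnegative functions. The next lemma shows that a forcing term contributes only through this seminorm, and that the contributions add in squares.

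\begin{lem}\label{lem:forced}
If $|v_{j+1}|\le|v_j-Qv_j-Q\zeta_j|$ pointwise for $0\le j<k$, then
$$
\|v_k\|_\pi^2+\sum_{j<k}\|v_j\|_Q^2\le\|v_0\|_\pi^2+\sum_{j<k}\|\zeta_j\|_Q^2 .
$$
\end{lem}
\begin{proof}
For $0\le\lambda\le1$, convexity gives $((1-\lambda)v-\lambda\zeta)^2\le(1-\lambda)v^2+\lambda\zeta^2$. In an eigenbasis of $Q$ this yields $\|v_{j+1}\|_\pi^2\le\|v_j\|_\pi^2-\|v_j\|_Q^2+\|\zeta_j\|_Q^2$. Sum over $j$.
\end{proof}

In particular, a vertex has little influence on its own threshold.

\begin{cor}\label{cor:one}
Changing $u_0$ at a single vertex $x$ by an amount $s$ changes $\theta_k(x)$ by at most $|s|\sqrt{kQ(x,x)}$.
\end{cor}
\begin{proof}
Let $v_j$ be the change in $u_j$. The lemma, with $\zeta_j=0$, gives $\sum_j\|v_j\|_Q^2\le\pi(x)s^2$. Pairing $Qv_j$ with the indicator of $x$ gives $|Qv_j(x)|^2\le Q(x,x)\|v_j\|_Q^2/\pi(x)$. Now apply Cauchy--Schwarz in $j$.
\end{proof}

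\section{The deep layers of a random signal}\label{sec:stat}

If a random variable $\xi$ is a function of $Z$, we use the same letter for the field $x\mapsto\xi(Z_x)$. Let
$$
\delta=\max_x\pi(x)\cdot\tr e^{-t\Delta}\le Cn^{-1}\tr e^{-t\Delta}.
$$
Since $\sum_x\pi(x)Q(x,x)\le\delta$, independence gives
\begin{equation}\label{eq:iid}
\E\|\xi-\E\xi\|_Q^2\le\delta\,\E\xi^2,\qquad\E\|\xi\|_Q^2\le(\E\xi)^2+\delta\,\E\xi^2 .
\end{equation}
Replacing $Q$ by the expectation leads to the recursion
\begin{equation}\label{eq:scalar}
U_0=Y,\qquad m_j=\E U_j,\qquad U_{j+1}=|U_j-m_j| .
\end{equation}
We write $\tau_k=\sum_{j<k}m_j$ and $\Sigma_k=\sum_{j<k}\E U_j^2$. The following comparison is in the spirit of \cite[Section 4]{MW}, where the errors of the layers are added before they are squared.

\begin{prop}\label{prop:compare}
Let $u_0=Y$ be any nonnegative square-integrable function of $Z$. For $k\ge1$,
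\begin{equation}\label{eq:compare}
\E\|u_k-U_k\|_\pi^2\le\delta\Sigma_k,\qquad\sum_{j<k}\E\|u_j-m_j\|_Q^2\le4\delta\Sigma_k .
\end{equation}
For every function $\xi$ of $Z$,
\begin{equation}\label{eq:weighted}
\E\|\xi\,(\theta_k-\tau_k)\|_\pi^2\le10k\delta\,\E[\xi^2(\Sigma_k+Y^2)] .
\end{equation}
\end{prop}
\begin{proof}
Lemma~\ref{lem:forced} applies with $v_j=u_j-U_j$ and $\zeta_j=U_j-m_j$. Together with \eqref{eq:iid} and $u_j-m_j=v_j+\zeta_j$, it gives \eqref{eq:compare}. Hence $\E\|\theta_k-\tau_k\|_\pi^2\le4k\delta\Sigma_k$.

Fix $x$ and replace $Z_x$ by an independent copy, which produces $\check Y(x)$ and $\check\theta_k(x)$. Then $\check\theta_k(x)$ has the law of $\theta_k(x)$ and is independent of $Z_x$. By Corollary~\ref{cor:one},
$$
(\theta_k(x)-\tau_k)^2\le2(\check\theta_k(x)-\tau_k)^2+2kQ(x,x)\big(Y(x)^2+\check Y(x)^2\big).
$$
Multiply by $\pi(x)\xi(x)^2$, take expectations, sum over $x$, and use $\E Y^2\le\Sigma_k$.
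\end{proof}

We return to $Y=\Psi(Z)$ and study \eqref{eq:scalar}. Write $h_j=(Y-\tau_j)_+$, $M_j=M(\tau_j)$ and $b_j=b(\tau_j)$.

\begin{prop}\label{prop:scalar}
As $k\to\infty$,
$$
p(\tau_k)\sim\frac1{2k},\qquad\E h_k^2\sim\frac{b_k^2}k,\qquad\E(U_k-h_k)^2\le\frac{Cb_k^2}{k^2},
$$
and $b_k$ and $\Sigma_k$ are $k^{o(1)}$. For fixed $s\in(0,1)$, uniformly in $sk\le j\le k$,
\begin{equation}\label{eq:scaling}
\frac{\tau_j-\tau_k}{b_k}=\log\frac jk+o(1),\quad M_j\sim\frac{b_k}{2j},\quad\sum_{sk\le i<k}\Big(m_i-\frac{b_k}i\Big)^2=o\Big(\frac{b_k^2}k\Big).
\end{equation}
\end{prop}
\begin{proof}
On $\{Y>\tau_j\}$ we have $U_j=h_j$. Thus $U_j\ge h_j$ everywhere, and
\begin{equation}\label{eq:lowerm}
m_{j+1}=2\E(U_j-m_j)_+\ge2M_{j+1}.
\end{equation}
As $M$ is positive, $\tau_j\to\infty$. Let $\rho_j$ be the essential supremum of the residual $U_j-h_j=U_j1_{\{Y\le\tau_j\}}$. Then $\rho_0=0$ and
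\begin{equation}\label{eq:rho}
\rho_{j+1}\le\max(\rho_j-m_j,m_j).
\end{equation}
We first show that $\alpha_j=\max(\rho_j,m_j,3M_j)$ is at most $CM_j$.

Fix $j$ and put $a_i=\max(\rho_i,m_i,3M_j)$ for $i\ge j$. The convex function $y\mapsto\E(U_i-y)_+$ equals $m_i$ at $0$ and is at most $M_i\le a_i/3$ at $a_i$. With $\lambda=m_i/a_i$, the identity in \eqref{eq:lowerm} gives
$$
m_{i+1}\le2\lambda(\tfrac43-\lambda)a_i\le\tfrac89a_i .
$$
So $a_i$ is nonincreasing, and $m_l\le\frac89a_i$ for all $l>i$. Let $l$ be the first index with $\tau_l\ge\tau_{i+1}+a_i/9$. Then $\tau_l\le\tau_i+2a_i$, and \eqref{eq:rho} gives $a_l\le\max(\frac89a_i,3M_j)$. We repeat this step, starting at $i=j$, and sum the geometric series. It follows that $\alpha_j$ is nonincreasing and that
$$
\alpha_k\le3M_j\qquad\text{whenever }\tau_k\ge\tau_j+18\alpha_j .
$$
For large $k$, take the largest such $j$. It tends to infinity with $k$, and maximality gives $\tau_j>\tau_k-19\alpha_j$. Hence
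\begin{equation}\label{eq:boot}
\alpha_k\le3M(\tau_k-19\alpha_j)\le3M(\tau_k-19\alpha_0).
\end{equation}
The last bound, applied at the index $j$, gives $\alpha_j\le3M(\tau_k-38\alpha_0)$. Write $\tau_k=\Psi(z_k)$. Since $\Psi'\ge c$, we get $\alpha_j\le3M(\Psi(z_k-C))\le e^{-z_k^2/3}$ for large $k$, whereas $b_k\ge c/z_k$. Thus $\alpha_j=o(b_k)$. By \eqref{eq:boot} and Lemma~\ref{lem:tail}, $\alpha_k\le(3+o(1))M_k$. In particular $m_k=o(b_k)$, and so $M_{k+1}\sim M_k$.

Next, let $R_j=\E(U_j-h_j)^2=\E U_j^2-\E h_j^2$, so that $R_j\le CM_j^2$. For $j\ge1$ let $x_j=m_j-2M_j$, which is nonnegative by \eqref{eq:lowerm}. We have
$$
R_j-R_{j+1}=m_j^2-2\int_{\tau_j}^{\tau_{j+1}}M(y)\,dy\ge m_jx_j=x_j^2+2M_jx_j .
$$
This gives $\sum_{i\ge j}x_i^2\le CM_j^2$. It also gives
$$
2x_j/M_j\le R_j/M_j^2-R_{j+1}/M_{j+1}^2+o(1),
$$
and hence $\sum_{1\le j<k}x_j/M_j=o(k)$. By Lemma~\ref{lem:tail},
$$
\frac1{p(\tau_k)}\sim\int_0^{\tau_k}\frac{dy}{M(y)}\sim\sum_{j<k}\frac{m_j}{M_j}\sim2k .
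$$
The other claims follow from Lemma~\ref{lem:tail} and the bounds on $R_j$ and $\sum x_i^2$.
\end{proof}

The two propositions identify the deep layers.

\begin{thm}\label{thm:layers}
Let $f$ be a regular signal. Suppose that $k\to\infty$ and $k^{1+c}\tr e^{-t\Delta}\le n$ for some fixed $c>0$. Then $\mathbb P(Y>\tau_k)\sim1/(2k)$, and in probability,
$$
\frac{\big\|\,|g_k|-(f-\tau_ke^\phi)_+\big\|}{\|g_k\|}\to0,\qquad\frac{k\,\|g_k\|^2}{b_k^2\,\|e^\phi\|^2}\to1 .
$$
\end{thm}
\begin{proof}
We have $\E\|u_k-h_k\|_\pi^2\le2\delta\Sigma_k+Cb_k^2/k^2=o(b_k^2/k)$. The variable $\|h_k\|_\pi^2$ has mean asymptotic to $b_k^2/k$ and variance at most $\delta\E h_k^4=o(b_k^4/k^2)$.
\end{proof}

For rectified Gaussian noise this reads $\|g_k\|^2\sim\sigma^2\|e^\phi\|^2/(2k\log k)$.

\section{An application to the detection of sparse anomalies}\label{sec:detect}

Fix $\frac12<\beta<1$ and $r>0$, and put $\epsilon=n^{-\beta}$ and $\mu=\sqrt{2r\log n}$.

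\begin{defn}
An \emph{anomalous signal} is obtained from a regular one by replacing each $Z_x$, independently with probability $\epsilon$, by $Z_x+\mu$.
\end{defn}

The detection boundary is
$$
r^*(\beta)=\begin{cases}\beta-\frac12,&\beta\le\frac34,\\(1-\sqrt{1-\beta})^2,&\beta>\frac34.\end{cases}
$$
If $r<r^*(\beta)$, the sum of the two error probabilities of any test tends to one, even for a test that sees the underlying normal variables \cite{In}, \cite[Section 1.1]{DJ}. We assume from now on that $r>r^*(\beta)$. The function
$$
\kappa(q)=\tfrac12(1+q)-\beta-(\sqrt q-\sqrt r)_+^2
$$
is strictly increasing on $[0,\min(4r,1)]$, negative at the left endpoint and positive at the right one. Its zero in this interval is the number $\gamma^*$ in \eqref{eq:gamma}.

Our test compares $f$ with an independent regular signal $f^\circ$. For a periodic time series, this could be an earlier period.

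\begin{defn}
Let $L_n=\exp((\log n)^{2/3})$. The \emph{scattering test of depth $K$} reports an anomaly if
$$
\max_{1\le k\le K}\big(\|g_k(f)\|-\|g_k(f^\circ)\|\big)>2L_n .
$$
\end{defn}

\begin{lem}\label{lem:level}
If $f$ is regular, then $\max_{k\le n}\big|\|g_k(f)\|-\|g_k(f^\circ)\|\big|\le L_n$ with high probability.
\end{lem}
\begin{proof}
With high probability, neither signal changes when $\Psi(z)$ is replaced by $\Psi(\min(z,2\sqrt{\log n}))$. After this replacement, $\|g_k\|$ is an $L$-Lipschitz function of $(Z_x)$, with $L=Ce^{C\sqrt{\log n}}$. By Gaussian concentration \cite[Theorem 5.6]{BLM}, it deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$. Take $s=L_n/2$ and sum over $k$ and both signals.
\end{proof}

To study the power, we couple the two kinds of signals monotonically. Define a function $X$ of $Z$ by
\begin{equation}\label{eq:coupling}
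\bP(Z)=(1-\epsilon)\bP(X)+\epsilon\bP(X-\mu).
\end{equation}
Then $Z\le X\le Z+\mu$. With $\tY=\Psi(X)$, the signal $\tilde f=e^\phi\tY$ is anomalous, and $d=\tY-Y\ge0$. A tilde marks the quantities computed from $\tY$. Every fixed moment of $1+\Psi(Z+\mu)$ is $n^{o(1)}$. H\"older's inequality with a large exponent therefore gives, for fixed $l$,
\begin{equation}\label{eq:holder}
\E[\xi(1+\tY)^l]\le n^{o(1)}\E\xi\quad\text{if }0\le\xi\le1+\tY\text{ and }\E\xi\ge n^{-C}.
\end{equation}

For the next three results we fix $q$ and $k$ with
\begin{equation}\label{eq:q}
0<q<\min(4r,1),\qquad\kappa(q)<\tfrac12(1-q),\qquad k=\lfloor n^q\rfloor .
\end{equation}
Write $b=b_k=n^{o(1)}$ and $\tau_k=\Psi(z_k)$, so that $z_k\sim\sqrt{2q\log n}$. Set
$$
\omega=\epsilon\bP(z_k-\mu),\qquad D(y)=\E[d\,;\,Y>\tau_k+yb],\qquad D=D(0).
$$
The normal tail estimate gives $\sqrt{nk}\,\omega=n^{\kappa(q)+o(1)}$, and hence $k\omega\le n^{-c}$.

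\begin{lem}\label{lem:coupling}
We have $\sqrt{nk}\,D=n^{\kappa(q)+o(1)}$, $kD\le n^{-c}$, and
\begin{equation}\label{eq:dmoments}
\E[d^2;\,Y\le\tau_k+2b]\le CkD^2,\qquad\E[d^2(1+\tY)^2]\le n^{o(1)}D .
\end{equation}
Locally uniformly in $y$,
\begin{equation}\label{eq:profile}
\frac{D(y)}D\ge e^{-y/2}-o(1)\quad(y\ge0),\qquad\frac{D(y)}D\le e^{-y/2}+o(1)\quad(y\le0).
\end{equation}
\end{lem}
\begin{proof}
Equation \eqref{eq:coupling} can be written as
$$
\Phi(X)-\Phi(Z)=\epsilon\big(\bP(X-\mu)-\bP(X)\big).
$$
The right side is at most $\epsilon\Phi(X)$. As $(\log\Phi)'\ge c$ on $(-\infty,1]$, we get $X-Z\le C\epsilon$ and $d\le C\epsilon$ when $Z\le0$.

The ratio $\epsilon\bP(z-\mu)/\bP(z)$ increases with $z$, and at $z_k+1$ it is at most $n^{o(1)}k\omega$. For $0\le Z\le z_k+1$ we therefore have $\bP(X)/\bP(Z)\ge1-n^{-c}$, and so $X-Z\le n^{-c}$. In this range it follows that
\begin{equation}\label{eq:dlocal}
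d\cdot\Phi'(Z)\le(1+o(1))\,\epsilon\,\Psi'(Z)\,\bP(Z-\mu),
\end{equation}
with asymptotic equality when $|Z-z_k|\le1$. Put $\lambda=(1-\sqrt{r/q})_+$, so that $\lambda<\frac12$. The estimate for the hazard rate gives $\epsilon\bP(z_k+s/z_k-\mu)\sim\omega e^{-\lambda s}$. Thus, locally uniformly,
$$
D-D(y)=b\omega\Big(\int_0^ye^{-\lambda s}ds+o(1)\Big).
$$
Since $D(y)\ge0$ for arbitrarily large $y$, we obtain $b\omega\le(\lambda+o(1))D$. Inserting this in the last display proves \eqref{eq:profile}. In the other direction, H\"older's inequality gives
$$
D\le\E(\tY-\tau_k)_+-\E(Y-\tau_k)_+\le\epsilon\,\E[\Psi(Z+\mu);\,Z+\mu>z_k]\le n^{o(1)}\omega .
$$
This proves the claims on the size of $D$.

Let $z^*=z_k+3/z_k$ and $G(z)=\Psi'(z)^2\bP(z-\mu)^2/\Phi'(z)$. Almost everywhere on $[0,z^*]$,
$$
(\log G)'(z)\ge z-2(z-\mu)_+-C\ge cz-C,
$$
because $\lambda<\frac12$. Hence $G(z)\le G(z^*)e^{-cz_k(z^*-z)}$ on this interval for large $n$. By \eqref{eq:dlocal} and $\int_0^1G\ge c$,
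$$
\E[d^2;Z\le z^*]\le C\epsilon^2\int_0^{z^*}G\le\frac{C\epsilon^2G(z_k)}{z_k}=\frac{Cb^2\omega^2z_k}{\Phi'(z_k)}\le CkD^2 .
$$
This gives the first bound in \eqref{eq:dmoments}. For the second, use the first on $\{Y\le\tau_k\}$, where $\tY\le n^{o(1)}$. On the complement, use \eqref{eq:holder} with $\xi=d1_{\{Y>\tau_k\}}$ and $l=3$.
\end{proof}

We now follow the difference $d_j=\tilde u_j-u_j$ through the network. We separate the part of $d$ that lies above all thresholds, by setting
$$
B=\{x:Y(x)>\max(\tau_k,\theta_k(x),\tilde\theta_k(x))\},\qquad d_B=d1_B,\qquad v_j=d_j-d_B .
$$

\begin{lem}\label{lem:W}
The random variable
$$
W=\max_{j\le k}\|v_j\|_\pi^2+\sum_{j<k}\|d_j\|_Q^2+k\|d_B\|_Q^2
$$
satisfies $\E W\le CkD^2+n^{o(1)}k\delta D$. Moreover, $\widetilde\Sigma_k\le n^{o(1)}$, and $|\tilde\tau_j-\tau_j|\le n^{-c}$ for $j\le k$.
\end{lem}
\begin{proof}
From \eqref{eq:scalar},
$$
\E(\widetilde U_{j+1}-U_{j+1})^2\le\E(\widetilde U_j-U_j)^2-(\tilde m_j-m_j)^2 .
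$$
Hence $(\tilde\tau_j-\tau_j)^2\le k\E d^2$ and $\widetilde\Sigma_k\le2\Sigma_k+2k\E d^2$. Since $k\E d^2\le n^{-c}$, the last two claims follow.

For $j<k$ we have $|d_{j+1}|\le|d_j-Qd_j|$ everywhere. On $B$, Proposition~\ref{prop:markov} gives $d_{j+1}=d_j-Qd_j$. Both on and off $B$, therefore,
$$
|v_{j+1}|\le|v_j-Qv_j-Qd_B| .
$$
Lemma~\ref{lem:forced} yields $W\le C(\|v_0\|_\pi^2+k\|d_B\|_Q^2)$. Since $0\le d_B\le d1_{\{Y>\tau_k\}}$, \eqref{eq:iid} gives $\E\|d_B\|_Q^2\le D^2+n^{o(1)}\delta D$.

It remains to bound $v_0=d1_{V\setminus B}$. For large $n$, at each vertex outside $B$ one of the inequalities
$$
Y\le\tau_k+2b,\qquad|\theta_k-\tau_k|>b,\qquad|\tilde\theta_k-\tilde\tau_k|>b
$$
holds. Apply \eqref{eq:weighted} to both signals with $\xi=d$, and use \eqref{eq:dmoments}. This gives $\E\|v_0\|_\pi^2\le CkD^2+n^{o(1)}k\delta D$.
\end{proof}

The next proposition is the central step. It shows that the rise of the thresholds cannot cancel the direct effect of the anomalies. The proof computes $\langle d_j,u_j\rangle$ in two ways, which avoids tracking the signs removed by the absolute values.

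\begin{prop}\label{prop:response}
If $\delta\le n^{-c}D$, then $\|\tilde u_k\|_\pi^2-\|u_k\|_\pi^2\ge2bD$ with high probability.
\end{prop}
\begin{proof}
The assumption gives $k\delta\le n^{-c}$ and $\E W\le CkD^2=o(bD)$. Define
$$
\Lambda_j=\langle d_j,u_j\rangle,\qquad\nu_j=\sum_{i<j}\langle d_i,1\rangle,\qquad A_j=\E[d\,h_j] .
$$
Thus $\nu_j$ is the average rise of the threshold. Fix $s\in(0,1)$. We write $\doteq$ for equality up to an error whose absolute value has expectation $o(bD)$, uniformly for $sk\le j\le k$.

\smallskip
\emph{Step 1: the energy identity.} We claim that
\begin{equation}\label{eq:first}
\Lambda_j-\Lambda_k\doteq\sum_{j\le i<k}\frac bi(\nu_{i+1}-\nu_i).
\end{equation}
On $B$ we have $v_j=-\sum_{i<j}Qd_i$, so $|\langle d_B,v_j\rangle|\le W$. Consequently
$$
\|\tilde u_j\|_\pi^2-\|u_j\|_\pi^2=2\Lambda_j+\|d_B+v_j\|_\pi^2\doteq2\Lambda_j+\|d_B\|_\pi^2 .
$$
By \eqref{eq:rec}, the left side decreases by $2\langle Pd_i,u_i\rangle+\langle Pd_i,d_i\rangle$ from index $i$ to index $i+1$. The terms $\langle Pd_i,d_i\rangle$ sum to at most $2W$. By \eqref{eq:compare} and \eqref{eq:scaling},
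$$
\sum_{sk\le i<k}\E\|u_i-b/i\|_Q^2=o(b^2/k).
$$
Replacing $u_i$ by $b/i$ in the other terms thus causes a total expected error of $(\E W)^{1/2}o(b/\sqrt k)=o(bD)$. As $\langle Pd_i,1\rangle=\nu_{i+1}-\nu_i$, this proves \eqref{eq:first}.

\smallskip
\emph{Step 2: the vertices above the thresholds.} We claim that
\begin{equation}\label{eq:second}
\Lambda_j\doteq A_j-\frac b{2j}\nu_j .
\end{equation}
Put
$$
h=(Y-\max(\tau_j,\theta_j,\tilde\theta_j))_+,\quad\chi=h_j-h,\quad\Xi=1_{\{Y>\tau_j\}}\big(|\theta_j-\tau_j|+|\tilde\theta_j-\tau_j|\big).
$$
Then $0\le\chi\le\min(h_j,\Xi)$. By \eqref{eq:weighted} and Lemma~\ref{lem:W}, for any function $\xi$ of $Z$,
$$
\E\|\xi\,\Xi\|_\pi^2\le n^{-c}\,\E[\xi^2(1+\tY)^2;\,Y>\tau_j].
$$
We know that $p(\tau_j)=O(1/k)$, and \eqref{eq:profile} gives $\E[d;Y>\tau_j]=O(D)$. Take $\xi=1$ and $\xi=\sqrt d$, and use \eqref{eq:holder} and Cauchy--Schwarz. We obtain
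\begin{equation}\label{eq:Xi}
\E\|\Xi\|_\pi^2\le n^{-c}/k,\qquad\E\langle\Xi,1\rangle\le n^{-c}/k,\qquad\E\langle d,\Xi\rangle\le n^{-c}D .
\end{equation}

By \eqref{eq:compare}, Proposition~\ref{prop:scalar} and \eqref{eq:Xi}, $\E\|u_j-h\|_\pi^2=o(b^2/k)$. Hence $\langle v_j,u_j-h\rangle\doteq0$. On $B$ we have $0\le u_j-h\le\Xi$, so $\langle d_B,u_j-h\rangle\doteq0$ as well. On the support of $h$, Proposition~\ref{prop:markov} gives $d_j=d-\sum_{i<j}Qd_i$. Therefore
\begin{equation}\label{eq:split}
\Lambda_j\doteq\langle d_j,h\rangle=\langle d,h_j\rangle-\langle d,\chi\rangle-\sum_{i<j}\langle Qd_i,h\rangle .
\end{equation}
The first term on the right has mean $A_j$ and variance at most $\delta\E[d^2Y^2]=o(b^2D^2)$. The second is negligible by \eqref{eq:Xi}.

For the third term we use that $Q$ has nonnegative entries:
$$
\|\chi\|_Q^2\le\langle Q\chi,h_j\rangle\le M_j\langle\chi,1\rangle+\|\chi\|_Q\|h_j-M_j\|_Q .
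$$
Thus $\|\chi\|_Q^2\le2M_j\langle\chi,1\rangle+\|h_j-M_j\|_Q^2$. Both terms on the right have expectation $o(b^2/k^2)$, by \eqref{eq:Xi} and \eqref{eq:iid}. With \eqref{eq:scaling} we get $\E\|h-b/(2j)\|_Q^2=o(b^2/k^2)$. Replacing $h$ by $b/(2j)$ in the last sum of \eqref{eq:split} causes an expected error of $(k\E W)^{1/2}o(b/k)=o(bD)$. This proves \eqref{eq:second}.

\smallskip
\emph{Step 3: solving for $\nu_k$.} For $1\le j<k$ let
$$
\Gamma_j=\sum_{j\le i<k}\frac bi(\nu_{i+1}-\nu_i)+\frac b{2j}\nu_j-\frac b{2k}\nu_k .
$$
Steps 1 and 2 show that $\Gamma_j\doteq A_j-A_k$ for $j\ge sk$. Since $\sum_{i<k}(\nu_{i+1}-\nu_i)^2\le W$, we also have $\E|\Gamma_j|\le CbD\sqrt{k/j}$ for all $j$, with $C$ independent of $s$. Summation by parts gives the identity
\begin{equation}\label{eq:parts}
\sum_{j=1}^{k-1}\frac{2j}{k^2}\Gamma_j=\frac b{2k}\nu_k+\frac b{k^2}\Big(\frac{\nu_k}2-\nu_1\Big).
\end{equation}
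The last term is negligible. The indices $j<sk$ contribute at most $Cs^{3/2}bD$ in expected absolute value. For the other indices we use
$$
A_j=b\int_{(\tau_j-\tau_k)/b}^\infty D(y)\,dy .
$$
By \eqref{eq:scaling} and \eqref{eq:profile},
$$
A_j-A_k\le\big(2\sqrt{k/j}-2+o(1)\big)bD,\qquad A_k\ge(2-o(1))bD .
$$
Now $\int_0^12y(2y^{-1/2}-2)\,dy=\frac23$. Letting $n\to\infty$ and then $s\to0$ in \eqref{eq:parts}, we find
$$
\E\Big(\frac b{2k}\nu_k-\frac23bD\Big)_+=o(bD).
$$
By \eqref{eq:second} with $j=k$, it follows that $\E(\frac43bD-\Lambda_k)_+=o(bD)$. Since $\|\tilde u_k\|_\pi^2-\|u_k\|_\pi^2\ge2\Lambda_k$, the proof is complete.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\frac12<\beta<1$, $r>r^*(\beta)$, $0<\gamma<1$ and $K=\lfloor n^\gamma\rfloor$. Consider any sequence of weakly connected weighted graphs with bounded potentials, and times $t\in(0,\infty]$ such that
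\begin{equation}\label{eq:trace}
\tr e^{-t\Delta}\le\sqrt{n/K}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*$, both error probabilities of the scattering test of depth $K$ tend to zero.
\item[(b)] If $\gamma<\gamma^*$, a regular signal $f$ and an anomalous signal $\tilde f$ can be coupled so that $\|\mathcal S_Kf-\mathcal S_K\tilde f\|\le n^{-c}$ with high probability. Hence the power of the scattering test tends to zero. If the rejection probability of a test is an $n^{o(1)}$-Lipschitz function of the output, then the sum of its error probabilities tends to one.
\item[(c)] If $\gamma<\gamma^*$ and $t=\infty$, the total variation distance between the laws of $\mathcal S_Kf$ and $\mathcal S_K\tilde f$ tends to zero.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:trace}, $\delta\le C/\sqrt{nK}$. Theorem~\ref{thm:layers} therefore applies to $k=\lfloor n^q\rfloor$ for any $0<q\le\gamma$, and shows that $\sqrt k\,\|u_k\|_\pi/b_k\to1$ in probability.

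\smallskip
(a) Choose $q\in(\gamma^*,\gamma)$ so close to $\gamma^*$ that \eqref{eq:q} holds. Then $\kappa(q)>0$, so $\delta\le n^{-c}D$ and Proposition~\ref{prop:response} applies. Since $bD=o(b^2/k)$, with high probability
$$
\|g_k(\tilde f)\|-\|g_k(f)\|\ge c\sqrt{nk}\,D=n^{\kappa(q)+o(1)}>3L_n .
$$
Lemma~\ref{lem:level} now bounds both error probabilities.

\smallskip
(b) Take $q=\gamma$, so that $k=K$, $\kappa=\kappa(\gamma)<0$, and \eqref{eq:q} holds. By Lemma~\ref{lem:W},
$$
n\E W\le CnkD^2+n^{o(1)}\sqrt{nk}\,D\le n^{\kappa+o(1)} .
$$
The low-pass outputs satisfy
$$
\sum_{j=1}^k\|\tilde f_j-f_j\|^2=\|e^\phi\|^2\sum_{j<k}\langle Pd_j,d_j\rangle\le CnW .
$$
For the last coordinate, write $\|\tilde u_k\|_\pi^2-\|u_k\|_\pi^2=\langle v_k+d_B,u_k+\tilde u_k\rangle$. Both $u_k$ and $\tilde u_k$ are at most $\tY$ on $B$, so
$$
\big|\|\tilde u_k\|_\pi-\|u_k\|_\pi\big|\le\sqrt W+2\langle d_B,\tY\rangle/\|u_k\|_\pi .
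$$
By \eqref{eq:holder}, $\E\langle d_B,\tY\rangle\le n^{o(1)}D$. Markov's inequality now gives $\|\mathcal S_Kf-\mathcal S_K\tilde f\|\le n^{\kappa/3}$ with high probability. The claims about tests follow from this and Lemma~\ref{lem:level}.

\smallskip
(c) Keep $q=\gamma$, and write $y_0=\tau_k+2b=\Psi(z_0)$. For $t=\infty$ we have $Qv=\langle v,1\rangle$, so each $\theta_j$ is constant on $V$. By \eqref{eq:weighted} and Lemma~\ref{lem:W}, both $\theta_k$ and $\tilde\theta_k$ are at most $y_0$ with high probability. If $\theta_k\le y_0$, then $u_j=u_0-\theta_j$ for $j\le k$ wherever $u_0\ge y_0$. In that case the means $\langle u_j,1\rangle$, $j<k$, and the norm $\|u_k\|_\pi$ can be computed recursively from
\begin{equation}\label{eq:suff}
\min(u_0,y_0)\quad\text{and}\quad T=\sum_xn\pi(x)\big(\eta_x,\eta_x^2\big),\qquad\eta_x=\frac{(u_0(x)-y_0)_+}b .
\end{equation}
These numbers determine the output. It suffices to show that the two laws of \eqref{eq:suff} merge in total variation.

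We use an intermediate signal. Start from an anomalous signal, and replace every shifted variable that exceeds $z_0$ by an independent standard normal variable conditioned to exceed $z_0$. At each vertex, the $\chi^2$-divergence of the resulting variable from a standard normal one is at most
$$
\epsilon^2e^{\mu^2}\Phi(z_0-2\mu)+\epsilon^2\bP(z_0-\mu)^2/\bP(z_0)\le n^{2\kappa-1+o(1)} .
$$
Indeed, the first term is $n^{q-2\beta-2(\sqrt q-\sqrt r)^2+o(1)}$ because $q<4r$, and the second is at most $Ck\omega^2$. The bound is $o(1/n)$, so the intermediate and regular signals merge in total variation.

The intermediate and anomalous signals have the same truncation at $y_0$. Their sums $T$ differ by a vector $\zeta$, and H\"older's inequality gives $\E|\zeta|\le n^{1+o(1)}\omega$. Let $J$ be the set of unshifted vertices with $Z_x>z_0$. With high probability $|J|\ge cn/k$. Condition on $J$ and on both signals outside $J$. This fixes $\zeta$ and the truncation. The $\eta_x$, $x\in J$, are then independent, with a density bounded below on $(0,3)$ uniformly in $n$.

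Group the vertices of $J$ in pairs. A pair contributes
$$
(a_1\eta_1+a_2\eta_2,\;a_1\eta_1^2+a_2\eta_2^2),\qquad c\le a_1,a_2\le C,
$$
to $T$. This map has Jacobian $2a_1a_2(\eta_2-\eta_1)$, so it is a diffeomorphism near $(1,2)$, uniformly in $a_1,a_2$. The law of the contribution therefore dominates $c$ times a translate of a fixed probability density $\psi^2$, with $\psi\in C_c^\infty(\mathbb R^2)$. Write it as a mixture with this component. Condition on which pairs use the component, and on all other contributions to $T$. With high probability $m\ge cn/k$ pairs use it.

A translation of $T$ by $\zeta$ is achieved by translating each of these $m$ independent vectors by $\zeta/m$. Each such translation has squared Hellinger distance at most $C|\zeta|^2/m^2$. The squared Hellinger distance is subadditive for products, so the conditional total variation distance is at most $C|\zeta|/\sqrt m$. This tends to zero in probability, because $\sqrt{nk}\,\omega=n^{\kappa+o(1)}$. Averaging over the conditioning proves (c).
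\end{proof}

\begin{cor}\label{cor:opt}
If $\tr e^{-t\Delta}=n^{o(1)}$, then both error probabilities of the scattering test of depth $n$ tend to zero, for every $\Psi$ in Definition~\ref{def:noise}, every $\beta\in(\frac12,1)$ and every $r>r^*(\beta)$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:level} bounds the probability of a false alarm. For the power, apply Theorem~\ref{thm:main}(a) with any $\gamma\in(\gamma^*,1)$.
\end{proof}

We close with remarks on the hypotheses. Condition \eqref{eq:trace} can be met on every connected graph, since the heat trace tends to one as $t\to\infty$. It does not force the filters to be global. For the standard Laplacian on a square discrete torus it holds when $t\ge C\sqrt{nK}$, while the relaxation time is of order $n$. We do not know whether \eqref{eq:trace} can be weakened to the condition in Theorem~\ref{thm:layers}. Some stability requirement in (b) is unavoidable, because for finite $t$ the first output $f_1$ already determines a nonnegative signal.

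The statistical model of \cite{BE} is a log-normal multiplicative random walk. If its increments have a common variance, the quotients $f(i)/f(i-1)$ form a regular signal with log-normal noise and potential $\phi(i)-\phi(i-1)$. Our results apply to these quotients, on any connected graph chosen to encode the periodicities, and an anomaly is then an upward jump of the walk. They do not cover the transform of the walk itself, or anomalies that occur in clusters.

\end{document}
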